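\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Lp}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}

\begin{document}

\begin{center}
{\Large The Pure Greedy Algorithm attains its worst-case rate\\ at cumulative coherence $1+\e$, but not at $1$.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For any dictionary the Pure Greedy Algorithm converges on the class $\A^1$ at Sil'nichenko's rate $m^{-\alpha_*}$, $\alpha_*=0.182\ldots$ We show that this rate is attained, with no loss in the exponent, by a finite sum of elements of a dictionary whose cumulative coherence is below $1+\e$ and whose mutual coherence is arbitrarily small. If the cumulative coherence is at most $1$, the exponent improves by an absolute constant. As a function of the bound $\mu$ on the cumulative coherence, the best exponent in a uniform estimate on $\A^1$ takes exactly three values: $1/2$ for $\mu<1$, $\alpha_*$ for $\mu>1$, and a strictly intermediate value, which we do not determine, for $\mu=1$.
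\end{abstract}

\paragraph*{Introduction.}
Throughout, $H$ is a real separable Hilbert space of infinite dimension. A dictionary is a set $\D\subset H$ of unit vectors, called atoms, whose linear span is dense. Its {\it cumulative coherence} (see Tropp~\cite{Tr}) and {\it mutual coherence} are
\[
\mu_1(\D):=\sup_{g\in\D}\sum_{g'\in\D\setminus\{g\}}|\ip{g}{g'}|,\qquad
M(\D):=\sup_{g,g'\in\D,\ g\ne g'}|\ip{g}{g'}|.
\]
We ask how much a bound on $\mu_1(\D)$ can speed up the following algorithm, also known as matching pursuit.

\medskip
{\sc Pure Greedy Algorithm (PGA)} {\it Start from $f_0:=f\in H$. Given $f_m$, take $g_{m+1}\in\D$ with
\[
|\ip{f_m}{g_{m+1}}|=d_m:=\sup_{g\in\D}|\ip{f_m}{g}|
\]
and pass to the residual $f_{m+1}:=f_m-\ip{f_m}{g_{m+1}}g_{m+1}$.}
\medskip

If $\mu_1(\D)<\infty$, the Gram matrix of $\D$ is bounded on $\ell_2(\D)$, so the supremum is attained. Our results hold for every way of resolving ties.

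Let $\A_0(\D)$ be the linear span of $\D$. For $1\le p<2$, let $|f|_p$ be the infimum of those $B$ for which $f$ is a limit of finite sums $\sum c(g)g$ with $\|c\|_p\le B$, and let $\A^p(\D):=\{f:|f|_p<\infty\}$. The best possible rate on $\A^p(\D)$ for an orthonormal basis is $m^{-1/p+1/2}$. Livshitz~\cite{L} showed that PGA keeps this rate when the cumulative coherence is small.

\medskip
\noindent{\bf Theorem A.} {\it If $\mu_1(\D)<1/3$ and $1\le p<2$, then
\[
\|f_m\|\le C(p,\mu_1(\D))\,|f|_p\,m^{-1/p+1/2},\qquad f\in\A^p(\D),\ m\ge1.
\]}

In the opposite direction, Theorem~3 of~\cite{L} states that $\|f_m\|\ge cm^{-1/2+\beta}$ for some $\beta>0$, some dictionary with $\mu_1(\D)<\infty$ and some $f\in\A_0(\D)$. That statement specifies neither $\beta$ nor $\mu_1(\D)$.

For unrestricted dictionaries, upper estimates were obtained in \cite{DT}, \cite{KT}, \cite{S} and lower estimates in \cite{LT}, \cite{L3}, \cite{KS}. Define $\gamma=1.152\ldots$, $\tau=1.275\ldots$ and $\alpha_*=0.182\ldots$ by
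\[
\tau=(1+\gamma)^{1/(2+\gamma)}=\frac{(1+\gamma)^2}{\gamma(2+\gamma)},\qquad
\alpha_*=\frac{\gamma}{2(2+\gamma)}.
\]
The best of these estimates are due to Sil'nichenko~\cite{S} and to Klusowski and Siegel~\cite{KS}, respectively.

\medskip
\noindent{\bf Theorem B.} {\it For every dictionary and every $f\in\A^1(\D)$ one has $\|f_m\|\le C|f|_1m^{-\alpha_*}$. For every $\alpha>\alpha_*$ there are a dictionary and $f\in\A^1(\D)$ with $\|f_m\|\ge cm^{-\alpha}$, $c>0$.}
\medskip

One might expect the exponent to decrease gradually from $1/2$ to $\alpha_*$ as the bound on $\mu_1(\D)$ grows. Our main example shows that no bound greater than $1$ gives any improvement in order over Theorem~B.

\begin{Theor}\label{ThLow}
For any $\e>0$ and $N\in\mathbb N$ there are a dictionary $\D$ with
\[
\mu_1(\D)<1+\e,\qquad M(\D)\le 1/N,
\]
a sum $f$ of $2N$ atoms of $\D$, and constants $c,C>0$ such that
\[
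c\,m^{-\alpha_*}\le\|f_m\|\le C\,m^{-\alpha_*},\qquad m\ge1.
\]
\end{Theor}

Thus the largest $\beta$ admissible in Theorem~3 of~\cite{L} is $1/2-\alpha_*=0.317\ldots$, and it is attained with $\mu_1(\D)<1+\e$. For these dictionaries the estimate of Theorem~A fails for all $1\le p<(2+\gamma)/(1+\gamma)=1.464\ldots$ The example also reaches the endpoint $\alpha=\alpha_*$, which Theorem~B excludes.

The number $\e$ cannot be removed.

\begin{Theor}\label{ThUp}
There are absolute constants $\delta>0$ and $C$ such that for every dictionary with $\mu_1(\D)\le1$ and every $f\in\A^1(\D)$
\[
\|f_m\|\le C|f|_1\,m^{-\alpha_*-\delta},\qquad m\ge1.
\]
\end{Theor}

Let $\alpha(\mu)$ be the supremum of those $\alpha$ for which $\|f_m\|\le C(\alpha,\mu)|f|_1m^{-\alpha}$ holds for all dictionaries with $\mu_1(\D)\le\mu$, all $f\in\A^1(\D)$ and all $m\ge1$. One more example shows that this function jumps on both sides of $\mu=1$.

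\begin{Theor}\label{ThThree}
The function $\alpha(\mu)$ takes exactly three values:
\[
\alpha(\mu)=\tfrac12\ \text{ for }0\le\mu<1,\qquad
\alpha_*<\alpha(1)<\tfrac12,\qquad
\alpha(\mu)=\alpha_*\ \text{ for }\mu>1.
\]
\end{Theor}

We do not know the value of $\alpha(1)$.

In the proof of Theorem~\ref{ThLow} we take two devices from \cite{LT}, \cite{L3}, \cite{KS}: the dictionary is built around a prescribed run of PGA, and unused atoms are added to make $f$ sparse. The mechanism of the run is different. We write down an explicit curve for which Sil'nichenko's estimate is an equality, and make the residual follow it by long zigzags between two almost opposite atoms. The atoms of one pair spend at most one unit of coherence on each other, while different pairs are nearly orthogonal. Theorem~\ref{ThUp} rests on a maximum principle. It shows that, when $\mu_1(\D)\le1$, a slowly converging PGA has to cancel a fixed proportion of its own coefficients.

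We shall use the following consequences of the definition of $\gamma$ and $\tau$:
\begin{equation}\label{const}
\tau^{2+\gamma}=1+\gamma,\qquad \gamma\tau^{-1-\gamma}+\gamma(\tau-1)=1,\qquad (1+\gamma)^2(1-\tau^{-1})=1.
\end{equation}

\paragraph*{Properties of the extremal curve.}
Put $a(s):=\gamma s^{-1-\gamma}$ and
\[
\varphi(z):=\begin{cases}
-1,&0<z\le1/\tau,\\
-(1+\gamma)(1-z)z^{-2-\gamma},&1/\tau\le z<1,\\
1,&1\le z\le\tau,\\
(\tau/z)^{2+\gamma},&z\ge\tau.
\end{cases}
\]
By (\ref{const}) the second expression increases from $-1$ to $0$. Hence $|\varphi|\le1$.

\begin{Lemm}\label{LmCurve}
There is a continuous curve $y:(0,\infty)\to H$ such that $F(s,t):=\ip{y(s)}{y(t)}$ satisfies
\[
F(s,s)=s^{-\gamma},\qquad 0<F(s,t)\le t\,a(s),\qquad
\partial_tF(s,t)=-a(s)\varphi(t/s)\quad(t\ne s).
\]
\end{Lemm}

\begin{proof}
Define a symmetric function $F$ by
\[
F(s,t):=\begin{cases}
(1+\gamma)s^{-\gamma}-\gamma ts^{-1-\gamma},&s\le t\le\tau s,\\
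\gamma st^{-1-\gamma},&t\ge\tau s.
\end{cases}
\]
By (\ref{const}) the two expressions and their first derivatives agree at $t=\tau s$. Clearly $F>0$, and differentiation gives the formula for $\partial_tF$. Since $F(s,0+)=0$ and $|\varphi|\le1$, we get $F(s,t)\le ta(s)$.

It remains to show that $F$ is positive definite. Let $\nu:=1+\gamma/2$ and $\ell:=\ln\tau<1/4$. Then $F(s,t)=(st)^{-\gamma/2}\psi(\ln(t/s))$, where
\[
\psi(x)=(1+\gamma)e^{\gamma|x|/2}-\gamma e^{\nu|x|}\quad(|x|\le\ell),\qquad
\psi(x)=\gamma e^{-\nu|x|}\quad(|x|\ge\ell).
\]
The function $\psi$ is $C^1$ away from zero and $\psi'(0\pm)=\mp\gamma/2$. So, in the sense of distributions,
\[
\nu^2\psi-\psi''=\gamma\delta_0+(1+\gamma)^2e^{\gamma|x|/2}\chi_{[-\ell,\ell]}.
\]
We take Fourier transforms and use that $(\sin z)/z>-1/4$ and $e^{\gamma\ell/2}-1<0.16$:
\[
(\nu^2+\xi^2)\widehat\psi(\xi)=\gamma+2(1+\gamma)^2\int_0^\ell e^{\gamma x/2}\cos\xi x\,dx
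\ge1.15-2\cdot2.16^2\cdot\frac{0.41}{4}>0.
\]
Thus we may take for $y(s)$ the function $\xi\mapsto s^{-\gamma/2+i\xi}$ in $L_2(\widehat\psi\,d\xi/2\pi)$, regarded as a real Hilbert space.
\end{proof}

We now smooth the curve, damp it slightly, and inscribe a polygon in it. Let $S$ be a large parameter. In the next lemma and in the proof of Theorem~\ref{ThLow}, the symbol $o(\cdot)$ refers to $S\to\infty$ and is uniform in all indices. The constants in $O(\cdot)$ and $\asymp$ are absolute. Set
\[
s_0:=S,\quad b_i:=s_i^{-1/100},\quad s_{i+1}:=s_i+b_i,\qquad
\lambda_0:=1,\quad\lambda_{i+1}:=\lambda_i(1-10b_i^2/s_i),
\]
\[
\bar y(s):=\int_0^1y(s+r)\,dr,\qquad \bar a(s):=\int_0^1a(s+r)\,dr,
\]
\[
y_i:=\lambda_i\bar y(s_i),\qquad a_i:=\lambda_i\bar a(s_i),\qquad
\sigma_i:=\lambda_ia_ib_i,\qquad \eta_i:=\sqrt{a_i}/b_i .
\]
Then $s_i\to\infty$, and sums $\sum b_is_i^{q}$ are comparable with the corresponding integrals of $s^q$. Since $(1+\gamma)/2>1.07$, this gives
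\begin{equation}\label{sizes}
\begin{gathered}
\lambda_i=1+o(1),\qquad a_i\asymp s_i^{-1-\gamma},\qquad a_{i+1}=a_i(1+o(b_i)),\\
\eta_i=o(b_i),\qquad \sum_{i\ge0}\eta_i=o(1).
\end{gathered}
\end{equation}

\begin{Lemm}\label{LmPol}
Let $K:=20/\gamma>17$. For large $S$ and all $i,j\ge0$ we have $\|y_i\|^2\asymp s_i^{-\gamma}$, $|\ip{y_j}{y_0}|\le(S+1)a_j$, and
\begin{align}
|\ip{y_j}{y_i-y_{i+1}}|&\le a_j\lambda_ib_i(1+11b_i),\label{pol1}\\
2\ip{y_{i+1}}{y_i-y_{i+1}}&=\sigma_i\bigl(1+(K-1+o(1))b_i\bigr),\label{pol2}\\
\|y_i\|^2-\|y_{i+1}\|^2&=\sigma_i\bigl(1+(K+o(1))b_i\bigr).\label{pol3}
\end{align}
\end{Lemm}

\begin{proof}
By Lemma~\ref{LmCurve}, $0<\ip{\bar y(s)}{\bar y(t)}\le(t+1)\bar a(s)$, and the quantity
\[
\ip{\bar y(s)}{-\bar y'(t)}=\int_0^1\!\!\int_0^1a(s+r)\,\varphi\Bigl(\frac{t+r'}{s+r}\Bigr)\,dr\,dr'
\]
is at most $\bar a(s)$ in absolute value. These bounds give the estimate of $\ip{y_j}{y_0}$. They also give (\ref{pol1}), because
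\begin{equation}\label{incr}
y_i-y_{i+1}=\lambda_i\Bigl(-\int_{s_i}^{s_{i+1}}\bar y'(t)\,dt+\frac{10b_i^2}{s_i}\,\bar y(s_{i+1})\Bigr).
\end{equation}
Let $|t-s|\le1$. In the double integral $\varphi=1$ where $t+r'\ge s+r$, and $\varphi=O(1/s)$ elsewhere. Hence
\[
\ip{\bar y(s)}{-\bar y'(t)}=\bar a(s)\bigl(\tfrac12+(t-s)+O((t-s)^2+1/s)\bigr).
\]
Moreover $\ip{\bar y(s)}{\bar y(t)}=\bar a(s)(s/\gamma+O(1))$, which gives the order of $\|y_i\|$. Multiplying (\ref{incr}) by $2y_{i+1}$ we obtain (\ref{pol2}). Multiplying it by $2y_i$ we obtain the same expression with $K+1$ in place of $K-1$. The mean of these two equalities is (\ref{pol3}).
\end{proof}

\paragraph*{Properties of dictionaries with cumulative coherence at most one.}
In this section $\mu_1(\D)\le1$ and $|f|_1\le1$. The map $c\mapsto\sum c(g)g$ is bounded on $\ell_2(\D)$, and the unit ball of $\ell_1(\D)$ is weakly compact in $\ell_2(\D)$. Therefore $f=\sum c_0(g)g$ with $\|c_0\|_1\le1$. Let $c_{m+1}$ be obtained from $c_m$ by subtracting $\ip{f_m}{g_{m+1}}$ from the coordinate $g_{m+1}$, so that $f_m=\sum c_m(g)g$. Put
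\[
B_m:=1+\sum_{k<m}d_k,\qquad I_m:=B_m-\|c_m\|_1 .
\]
The sequence $I_m$ is nonnegative and nondecreasing. It measures the cancellation among the coefficients. We have
\begin{equation}\label{basic}
\|f_{m+1}\|^2=\|f_m\|^2-d_m^2,\qquad |\ip{f_n}{f_m}|\le d_n(B_m-I_m).
\end{equation}
In particular $\|f_k\|^2\le d_kB_k$, so that $\|f_{k+1}\|^{-2}-\|f_k\|^{-2}\ge B_k^{-2}$ while $f_{k+1}\ne0$. As in~\cite{DT}, this yields
\begin{equation}\label{DTest}
\|f_m\|\le B_m\,m^{-1/2}.
\end{equation}

For $B_m\le s<B_{m+1}$ define
\[
d(s):=d_m,\qquad I(s):=I_m,\qquad E(s):=\|f_m\|^2-d_m(s-B_m).
\]
If $B_\infty:=\lim B_m$ is finite, then $f_m\to0$, and we set $d=I=E=0$ on $[B_\infty,\infty)$. The function $E$ is Lipschitz on $[1,\infty)$, $E'=-d$ almost everywhere, and $E(s)\le s\,d(s)$.

The next lemma is a form of the argument of \cite{KT}, \cite{S}, which compares the residuals at two different times. We keep track of the term $I$.

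\begin{Lemm}\label{LmV}
The function
\[
V(s):=\tau^{-1}s^\gamma E(\tau s)+(\tau-1)s^\gamma E(s)-\gamma\tau^{-1-\gamma}\int_s^{\tau s}t^{\gamma-1}E(t)\,dt
\]
satisfies $\frac1{20}s^\gamma E(s)\le V(s)\le2s^\gamma E(s)$ for $s\ge1$, and almost everywhere
\[
-V'(s)\ge\tau^{-1}s^{\gamma-2}E(\tau s)I(s)\ge0 .
\]
\end{Lemm}

\begin{proof}
The two-sided bound follows from the monotonicity of $E$, since $\tau-1-\tau^{-1}+\tau^{-1-\gamma}>1/20$. Let $s\in[B_m,B_{m+1})$ and $\tau s\in[B_n,B_{n+1})$. By (\ref{basic}),
\[
\|f_m\|^2=\ip{f_m}{f_n}+\ip{f_m}{f_m-f_n}\le d_n(B_m-I_m)+d_m(B_n-B_m).
\]
Subtracting $d_m(s-B_m)$, we get
\[
E(s)\le d(\tau s)\bigl(s-I(s)\bigr)+(\tau-1)s\,d(s).
\]
This remains true for $s<B_\infty\le\tau s$ (let $n\to\infty$), and it is trivial for $s\ge B_\infty$. Now we differentiate $V$ and use the second identity in (\ref{const}):
\[
-V'(s)=s^{\gamma-1}\bigl(s\,d(\tau s)+(\tau-1)s\,d(s)-E(s)\bigr)\ge s^{\gamma-1}d(\tau s)I(s).
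\]
Finally, $d(\tau s)\ge E(\tau s)/(\tau s)$.
\end{proof}

The following lemma is where the condition $\mu_1(\D)\le1$ is essential. It says that when there is little cancellation, $B_n$ in the inequality $\|f_n\|^2\le d_nB_n$ can be replaced by a multiple of a much earlier $B_m$.

\begin{Lemm}\label{LmMax}
For $0\le m\le n$ and $0<\e<1$,
\[
\|f_n\|^2\le d_n(8B_m+I_n)+d_m(8\e B_m+I_n/\e).
\]
\end{Lemm}

\begin{proof}
We first remove the signs from the Gram matrix by the doubling known for diagonally dominant systems~\cite{G}. Let $\Omega$ consist of two formal copies $+g$, $-g$ of each atom. For $v,w\in\Omega$ put $P(v,w):=\max(0,-\ip{v}{w})$ if they are copies of different atoms, and $P(v,w):=0$ otherwise. The matrix $P$ is symmetric and nonnegative, with row sums at most $1$. So $\Lp:=\mathrm{Id}-P$ is positive semidefinite on $\ell_2(\Omega)$. It commutes with the reflection $v\mapsto-v$. We extend each $c\in\ell_1(\D)$ to an odd function on $\Omega$; then
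\[
(\Lp c)(v)=\Bigl\langle\sum_{g\in\D}c(g)g,\ v\Bigr\rangle .
\]

For $v=\pm g$ put
\[
\iota(v):=|c_0(g)|+\sum_{k<n}|c_{k+1}(g)-c_k(g)|-|c_n(g)|.
\]
Then $\sum_{g\in\D}\iota(g)\le I_n$. For $k\le n$ we have $2c_k-c_n\le|c_k|+|c_n-c_k|\le|c_n|+\iota$, that is,
\begin{equation}\label{over}
c_k\le(c_n)_++\iota/2\quad\text{on }\Omega .
\end{equation}

Define on $\Omega$ the functions
\[
Z:=(1-\e)c_n+2\e c_m,\qquad U:=\max(0,Z,c_m,c_{m+1},\dots,c_n).
\]
If the maximum at $v$ is attained by a function $c$ from this list, then $(\Lp U)(v)\le(\Lp c)(v)$, because $P\ge0$. At a point with $U(v)>0$ there are three possibilities.

1) $U(v)=c_m(v)$. Then $(\Lp U)(v)\le d_m$. The inequality $Z(v)\le c_m(v)$ gives $c_n(v)\le\frac{1-2\e}{1-\e}c_m(v)\le(1-\e)c_m(v)$. Hence $U(v)\le\iota(v)/(2\e)$ by (\ref{over}).

2) $U(v)=c_k(v)>c_m(v)$ for some $k\in(m,n]$. For the least such $k$ we have $c_k(v)\ne c_{k-1}(v)$, so $v=\pm g_k$. Hence $(\Lp U)(v)\le\ip{f_k}{v}=0$.

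3) Otherwise $U(v)=Z(v)>c_n(v)$. Then $c_n(v)<2c_m(v)$, so $U(v)<2c_m(v)$. Also $(\Lp U)(v)\le d_n+2\e d_m$.

In cases 1) and 3) we have $c_m(v)>0$, which holds for at most one copy of each atom. Therefore
\[
(U,\Lp U)_{\ell_2(\Omega)}\le\frac{d_mI_n}{2\e}+2B_m(d_n+2\e d_m).
\]
Put $\phi(v):=U(v)-U(-v)$ and $h:=\sum_{g\in\D}\phi(g)g$. The odd part of $U$ is $\phi/2$, and its even part makes a nonnegative contribution to $(U,\Lp U)$. Thus
\[
\|h\|^2=\tfrac12(\phi,\Lp\phi)\le2(U,\Lp U).
\]
By (\ref{over}), $0\le U-(c_n)_+\le\iota/2+2\e|c_m|$. Consequently $\|\phi-c_n\|_{\ell_1(\D)}\le I_n/2+2\e B_m$, and
\[
\|f_n\|^2\le\|h\|^2+2\ip{f_n}{f_n-h}\le\frac{d_mI_n}{\e}+4B_m(d_n+2\e d_m)+d_n(I_n+4\e B_m).
\]
This implies the assertion.
\end{proof}

\paragraph*{Proof of Theorem~\ref{ThLow}.}
We use the polygon of Lemma~\ref{LmPol}, with $S$ large in terms of $\e$ and $N$. Each side of the polygon will be traversed with one pair of atoms. We add orthogonal directions to the space whenever necessary. At the end we identify the closed span of the dictionary with $H$.

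\smallskip
{\it Step 1. The coefficients.}
Fix $i\ge0$. For an integer $n\ge2$ put
\[
t_1:=a_i,\qquad t_k:=a_i(1+6b_i)\rho^{k-2}\quad(2\le k\le2n),
\]
where $\rho\in(0,1)$ is determined by the condition $t_{2n}=a_{i+1}$. Let
\[
P:=t_1+t_3+\dots+t_{2n-1},\qquad Q:=t_2+t_4+\dots+t_{2n}.
\]
These numbers have the following meaning. Let $u,v$ be unit vectors with $\ip uv=-\rho$, and let $\ip xu=t_1$, $\ip xv=t_2-\rho t_1$. If we remove from $x$ in turn its components along $u,v,u,v,\dots$, the coefficients are $t_1,\dots,t_{2n}$. We arrive at $x'=x-Pu-Qv$, where $\ip{x'}{v}=0$, $\ip{x'}{u}=\rho a_{i+1}$ and $\|x\|^2-\|x'\|^2=\sum t_k^2$. Computing $\ip{x-x'}{v}$, $\ip{x-x'}{u}$ and $\|x-x'\|^2$ in two ways, we get
\begin{equation}\label{PQ}
\begin{gathered}
Q-\rho P=t_2-\rho t_1,\qquad P-\rho Q=a_i-\rho a_{i+1},\\
P^2+Q^2-2\rho PQ=\sum_{k=1}^{2n}t_k^2-2\rho Pa_{i+1}.
\end{gathered}
\end{equation}

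Comparison of a monotone sum with an integral gives, for $j=1,2$ and uniformly in $n$,
\begin{equation}\label{sums}
\sum_{k=1}^{2n}t_k^j=2nA_j+O(a_i^j).
\end{equation}
Here the numbers
\[
A_j:=a_{i+1}^j\int_0^1(t_2/a_{i+1})^{jx}\,dx=a_i^j\bigl(1+(3j+o(1))b_i\bigr)
\]
do not depend on $n$.

We choose $n=n_i$ by induction. Let $E_i^*:=\|y_i\|^2+\sigma_ib_i$ and $E_0:=E_0^*$. Given $E_i=E_i^*+O(a_i^2)$, put
\[
n_i:=\Bigl\lfloor\frac{E_i-E_{i+1}^*}{2A_2}\Bigr\rfloor,\qquad E_{i+1}:=E_i-\sum_{k=1}^{2n_i}t_k^2 .
\]
By (\ref{pol3}), $n_i\asymp b_i/a_i$, which is large. By (\ref{sums}), $E_{i+1}=E_{i+1}^*+O(a_{i+1}^2)$. The constant here does not depend on the previous error, so the errors do not accumulate.

Denote the resulting values of $\rho,P,Q$ by $\rho_i,P_i,Q_i$. Then $1-\rho_i=O(b_i/n_i)=O(a_i)$. Also $P_i-Q_i=O(a_i)$, since $t_2>t_3>\dots>t_{2n_i}$. From (\ref{pol3}) and (\ref{sums}) we obtain successively
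\begin{equation}\label{three}
\begin{aligned}
E_i-E_{i+1}&=\sigma_i\bigl(1+(K+o(1))b_i\bigr),\\
P_i+Q_i&=\lambda_ib_i\bigl(1+(K-3+o(1))b_i\bigr),\\
2\rho_iP_ia_{i+1}&=\sigma_i\bigl(1+(K-3+o(1))b_i\bigr).
\end{aligned}
\end{equation}

{\it Step 2. The vertices.}
Define a symmetric tridiagonal matrix $T$ by
\[
T_{ii}:=E_i-\|y_i\|^2,\qquad
T_{i,i+1}:=T_{i+1,i+1}+\rho_iP_ia_{i+1}-\ip{y_{i+1}}{y_i-y_{i+1}}.
\]
We have $T_{ii}=(1+o(1))\sigma_ib_i$, while (\ref{pol2}) and (\ref{three}) give $T_{i,i+1}=o(\sigma_ib_i)$. So the matrix $T_{ij}(T_{ii}T_{jj})^{-1/2}$ differs from the identity by $o(1)$ in the operator norm. Hence $T$ is the Gram matrix of a sequence $z_i$ whose closed span contains a biorthogonal sequence $z_i^*$ with $\|z_i^*\|\le2T_{ii}^{-1/2}$. We take all $z_i$ orthogonal to the curve $y$ and set
\[
x_i:=y_i+z_i,\qquad \Delta_i:=x_i-x_{i+1},\qquad h_i:=\Delta_i/(P_i+Q_i).
\]
By the choice of $T$,
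\begin{equation}\label{exact}
\ip{x_j}{z_i^*}=\delta_{ij},\qquad \|x_i\|^2=E_i,\qquad \ip{x_{i+1}}{\Delta_i}=\rho_iP_ia_{i+1}.
\end{equation}
Together with (\ref{PQ}) this gives
\begin{equation}\label{Delta}
\|\Delta_i\|^2=E_i-E_{i+1}-2\rho_iP_ia_{i+1}=P_i^2+Q_i^2-2\rho_iP_iQ_i .
\end{equation}
By (\ref{three}) we have $\|\Delta_i\|^2=O(\sigma_ib_i)$, so $\|h_i\|=O(\sqrt{a_i})$. Also $\ip{x_j}{h_i}=O(a_i)$ for $j=i,i+1$. For other $j$, the product $\ip{z_j}{z_i-z_{i+1}}$ vanishes unless $j=i-1$ or $j=i+2$, and then it is $o(\sigma_ib_i)$. Since $K-3>14$, relations (\ref{pol1}) and (\ref{three}) yield
\begin{equation}\label{slack}
|\ip{x_j}{h_i}|\le(1-2b_i)a_j,\qquad j\ne i,i+1.
\end{equation}

{\it Step 3. The atoms.}
Let $e_{-1},e_0,e_1,\dots$ be orthonormal vectors, orthogonal to all vectors introduced so far. For $i\ge0$ put
\[
p_i:=h_i+\bigl(Q_i-\rho_iP_i-\ip{x_i}{h_i}\bigr)z_i^*-\ip{x_{i+1}}{h_i}z_{i+1}^* .
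\]
The coefficients of $z_i^*$ and $z_{i+1}^*$ are $O(a_i)$, so $\|p_i\|=O(\eta_i)$. The $i$-th pair of atoms is
\[
v_i:=p_i+\zeta_ie_i+\eta_ie_{i+1},\qquad u_i:=(\Delta_i-Q_iv_i)/P_i ,
\]
where $\zeta_i=1+o(1)$ is chosen so that $\|v_i\|=1$. By construction and (\ref{PQ}),
\begin{equation}\label{own1}
\ip{x_i}{v_i}=Q_i-\rho_iP_i=t_2-\rho_it_1=o(a_i),\qquad \ip{x_{i+1}}{v_i}=0 .
\end{equation}
Hence $\ip{\Delta_i}{v_i}=Q_i-\rho_iP_i$. From this and (\ref{Delta}), (\ref{exact}), (\ref{PQ}) we find
\begin{equation}\label{own2}
\|u_i\|=1,\quad \ip{u_i}{v_i}=-\rho_i,\quad \ip{x_{i+1}}{u_i}=\rho_ia_{i+1},\quad \ip{x_i}{u_i}=a_i .
\end{equation}
For $j\ne i,i+1$ we have $\ip{x_j}{u_i}=\ip{x_j}{v_i}=\ip{x_j}{h_i}$.

We add one more pair of unit vectors,
\[
u_{-1}:=\frac{x_0}{2S}-\zeta_{-1}e_{-1},\qquad v_{-1}:=\frac{x_0}{2S}+\zeta_{-1}e_{-1},
\]
and put $b_{-1}:=b_0$, $\eta_{-1}:=\eta_0$. Then $x_0=S(u_{-1}+v_{-1})$. By Lemma~\ref{LmPol}, $\|x_0\|/S=O(\eta_0)$ and $|\ip{x_j}{x_0}|\le(S+2)a_j$.

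Let $\D_0:=\{u_j,v_j:j\ge-1\}$. We record two properties of this set. First, by (\ref{slack}) and (\ref{own1}), every atom $w$ of the $j$-th pair satisfies
\begin{equation}\label{vertex}
|\ip{x_l}{w}|\le(1-2b_j)a_l,\qquad l\ge0,
\end{equation}
except when $w=u_j$, $j\ge0$ and $l\in\{j,j+1\}$. In those cases (\ref{own2}) applies. In particular, $|\ip{x_l}{w}|\le a_l$ always.

Second, for $i\ge0$ the atoms $v_i$ and $-u_i$ both have the form $(1+o(1))(\zeta_ie_i+\eta_ie_{i+1})$ plus a vector of norm $O(\eta_i)$ orthogonal to all $e_l$. So if $w$, $w'$ belong to the $i$-th and $j$-th pairs, $i\ne j$, $i,j\ge-1$, then
\begin{equation}\label{cross}
\ip{w}{w'}=O(\min(\eta_i,\eta_j)).
\end{equation}
For neighbouring pairs the main term is $\pm\eta_i$, and
\begin{equation}\label{signs}
\ip{v_i}{u_{i+1}}<0<\ip{u_i}{u_{i+1}},\qquad i\ge0.
\end{equation}
By (\ref{cross}) and (\ref{sizes}), $\mu_1(\D_0)\le1+O(\sum\eta_j)<1+\e$.

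\smallskip
{\it Step 4. The greedy choice.}
Fix $i\ge0$ and write $n=n_i$, $\rho=\rho_i$. Let $w_k:=u_i$ for odd $k$ and $w_k:=v_i$ for even $k$. Put
\[
r_0:=x_i,\qquad r_k:=r_{k-1}-t_kw_k\quad(1\le k\le2n).
\]
By (\ref{own1}), (\ref{own2}) and Step~1, we have $\ip{r_{k-1}}{w_k}=t_k$ and $r_{2n}=x_{i+1}$. We claim that for $1\le k\le2n$ and $0\le\theta\le1-1/N$
\begin{equation}\label{greedy}
|\ip{r_{k-1}-\theta t_kw_k}{w}|<t_k,\qquad w\in\D_0\setminus\{w_k\}.
\end{equation}

Let $k=1$. For $w=v_i$ the inner product is $(\theta+o(1))a_i$. For $w=u_{i-1}$, $i\ge1$, it equals $a_i(\rho_{i-1}-\theta\ip{u_i}{u_{i-1}})$, which lies in $(0,a_i)$ by (\ref{cross}) and (\ref{signs}). For any other atom, from the $j$-th pair say, its absolute value is at most $(1-2b_j+O(\eta_j))a_i<a_i$.

Let $k\ge2$ and $\theta=0$. The partner of $w_k$ is orthogonal to $r_{k-1}$, so we may assume that $w$ belongs to the $j$-th pair, $j\ne i$. Note that
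\begin{equation}\label{line}
r_{k-1}-r_{k+1}=t_k(w_k+\rho w_{k+1}),\qquad t_k-t_{k+2}=t_k(1-\rho^2),
\end{equation}
each equality holding for all $k\ge2$ for which its terms are defined.

Suppose first that $w\ne u_{i+1}$. By (\ref{line}), the points $(r_{k-1},t_k)$ with $k\ge2$ of a given parity lie in order on a segment. By convexity it suffices to check $k=2,3,2n-1,2n$. For $k=2,3$ we compare $r_{k-1}$ with $x_i$ and get
\[
|\ip{r_{k-1}}{w}|\le(1+O(\eta_i))a_i<(1+5b_i)a_i\le t_k .
\]
For $k=2n-1,2n$ we compare it with $x_{i+1}$ and get, by (\ref{vertex}),
\[
|\ip{r_{k-1}}{w}|\le(1-2b_j+O(\eta_j))a_{i+1}<a_{i+1}\le t_k .
\]

Now suppose that $w=u_{i+1}$. For $l=1,2$ we have
\[
|\ip{r_l}{w}|\le(1-2b_{i+1}+O(\eta_{i+1}))a_i<a_{i+1}.
\]
At the other end, by (\ref{own2}) and (\ref{signs}),
\[
\ip{r_{2n}}{w}=a_{i+1},\qquad \ip{r_{2n-1}}{w}=a_{i+1}\bigl(1+\ip{v_i}{u_{i+1}}\bigr)\in(0,a_{i+1}).
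\]
By (\ref{line}), each of the sequences $r_1,r_3,\dots,r_{2n-1}$ and $r_2,r_4,\dots,r_{2n}$ consists of distinct points lying in order on a segment. Hence $|\ip{r_{k-1}}{w}|<a_{i+1}\le t_k$ for $2\le k\le2n$.

Finally, let $k\ge2$ and $0<\theta<1$. We have $|\ip{r_k}{w}|\le t_k$ for all $w\in\D_0$. For $k<2n$ this follows from the case just treated and $t_{k+1}<t_k$; for $k=2n$ it holds because $r_{2n}=x_{i+1}$. Since $r_{k-1}-\theta t_kw_k=(1-\theta)r_{k-1}+\theta r_k$, inequality (\ref{greedy}) follows.

Taking $\theta=0$, we see that PGA with the dictionary $\D_0$, started at $x_0$, has a unique choice at each step. It reaches $x_i$ after
\[
2\sum_{j<i}n_j\asymp\sum_{j<i}b_js_j^{1+\gamma}\asymp s_i^{2+\gamma}-S^{2+\gamma}
\]
steps. We have $\|x_i\|\asymp s_i^{-\gamma/2}$ and $s_{i+1}/s_i\to1$, and the norms of the residuals decrease. Therefore the norm of the $m$-th residual lies between $cm^{-\alpha_*}$ and $Cm^{-\alpha_*}$, with $c,C>0$ depending on $S$.

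\smallskip
{\it Step 5. The mutual coherence.}
Take new orthonormal directions $e_{w,l}$, $w\in\D_0$, $1\le l\le N$. Let $\D$ consist of the vectors
\[
w^{(l)}:=N^{-1/2}w+e_{w,l}-\frac1N\sum_{l'=1}^Ne_{w,l'} .
\]
The $N$ copies of $w$ are orthonormal and their sum is $N^{1/2}w$. Copies of different atoms $w,w'$ have inner product $\ip{w}{w'}/N$. So $\mu_1(\D)=\mu_1(\D_0)$ and $M(\D)\le1/N$.

Suppose that $l<N$ different copies of $w_k$ have been subtracted from $r_{k-1}$, each with the coefficient $N^{-1/2}t_k$. The resulting vector is orthogonal to these copies, and has inner product $N^{-1/2}t_k$ with the remaining ones. Its inner product with a copy of $w\ne w_k$ is $N^{-1/2}\ip{r_{k-1}-\frac lNt_kw_k}{w}$. By (\ref{greedy}), PGA must select one of the remaining copies of $w_k$. After $N$ such steps it arrives at $r_k$.

Thus each step with $\D_0$ is replaced by exactly $N$ steps with $\D$, and the order of convergence is unchanged. The element $f:=N^{1/2}S^{-1}x_0$ is the sum of the $2N$ copies of $u_{-1}$ and $v_{-1}$. Since PGA is homogeneous, the theorem is proved. $\square$

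\paragraph*{Proof of Theorem~\ref{ThUp}.}
We may assume that $|f|_1=1$. Let $L\ge16$ be a large absolute constant and $\eta:=L^{-3-2\gamma}$. We claim that
\begin{equation}\label{drop}
V(Ls)\le(1-\eta)V(s),\qquad s\ge1.
\end{equation}
Suppose that this fails for some $s$. In the argument leading to a contradiction, the constants $c,C$ are absolute and do not depend on $L$.

By Lemma~\ref{LmV}, $V_0:=V(s)>0$ and
\[
cV_0t^{-\gamma}\le E(t)\le CV_0t^{-\gamma},\qquad s\le t\le Ls .
\]
In particular $Ls<B_\infty$, so $I$ is nondecreasing on $[s,Ls]$. Integrating the estimate for $-V'$ over $[Ls/4,Ls/2]$, we get $\eta V_0\ge cV_0I(Ls/4)/(Ls)$. Hence
\[
I(Ls/4)\le C\eta Ls .
\]
Since $\int_t^{2t}d(r)\,dr\le E(t)$, there are points $s'\in[s,2s]$ and $s''\in[Ls/8,Ls/4]$ such that
\[
d(s')\le CV_0s^{-1-\gamma},\qquad d(s'')\le CV_0(Ls)^{-1-\gamma}.
\]
Let $s'\in[B_m,B_{m+1})$ and $s''\in[B_n,B_{n+1})$. Then $m\le n$, $B_m\le2s$, $I_n\le C\eta Ls$ and $\|f_n\|^2\ge E(s'')\ge cV_0(Ls)^{-\gamma}$. We apply Lemma~\ref{LmMax} with $\e=L^{-1-\gamma}$ and divide by $V_0(Ls)^{-\gamma}$:
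\[
1\le C\bigl(L^{-1}+\eta+L^\gamma\e+L^{1+\gamma}\eta/\e\bigr)\le4C/L .
\]
This is false for large $L$, which proves (\ref{drop}).

Fix such an $L$. Since $V(1)\le2$, inequality (\ref{drop}) and Lemma~\ref{LmV} give $E(s)\le Cs^{-\gamma'}$ with an absolute constant $\gamma'>\gamma$. Thus $\|f_m\|^2\le CB_m^{-\gamma'}$. Multiplying this by the inequality (\ref{DTest}) raised to the power $\gamma'$, we obtain
\[
\|f_m\|^{2+\gamma'}\le Cm^{-\gamma'/2}.
\]
It remains to note that $\gamma'/(2(2+\gamma'))>\alpha_*$. $\square$

\paragraph*{Proof of Theorem~\ref{ThThree}.}
Theorems B and~\ref{ThLow} give $\alpha(\mu)=\alpha_*$ for $\mu>1$. Theorem~\ref{ThUp} gives $\alpha(1)>\alpha_*$.

Put $\Sigma_m:=\sum_{g\in\D}|\ip{f_m}{g}|$. A step of PGA annihilates a term equal to $d_m$ and changes the other terms by at most $\mu_1(\D)d_m$ in total. So
\begin{equation}\label{mass}
\Sigma_{m+1}\le\Sigma_m-(1-\mu_1(\D))d_m .
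\end{equation}
This inequality is known for Gauss--Southwell relaxation; see \cite[(24)]{FS}. If $\mu_1(\D)\le\mu<1$ and $|f|_1=1$, then $\Sigma_0\le1+\mu$, and (\ref{mass}) gives $B_m\le2/(1-\mu)$. By (\ref{DTest}), $\alpha(\mu)\ge1/2$. The sum of $2m$ elements of an orthonormal basis shows that $\alpha(\mu)\le1/2$.

It remains to prove that $\alpha(1)<1/2$. We construct a sequence of dictionaries for which $\sum_{k<m}d_k$ grows like a power of $m$. Fix $\theta$ so large that $\omega:=512(64/65)^\theta$ satisfies
\[
\omega\le1/6,\qquad \Lambda:=\bigl(2(1-3\omega)^{3+\theta}\bigr)^{1/(2+\theta)}>1 .
\]
Then fix $n\in\mathbb N$ with $64^{2+\theta}n^{-1-\theta}\le\omega/2$. Let $L$ be a large integer; from now on constants may depend on $\theta$ and $n$, but not on $L$. Put
\[
\kappa:=\omega2^{-L-4},\qquad K_0:=0,\qquad K_j:=\kappa j^{-\theta}\quad(j\ge1).
\]
Consider unit vectors $g_j^+,g_j^-$, $j\ge1$, with
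\[
\ip{g_j^+}{g_j^-}=-(1-K_{j-1}-K_j),\qquad \ip{g_j^{\pm}}{g_{j+1}^{+}}=\ip{g_j^{\pm}}{g_{j+1}^{-}}=-K_j/2,
\]
all other pairs being orthogonal. They exist because this matrix is symmetric and diagonally dominant. In their closed span they form a dictionary with $\mu_1(\D)=1$. We apply PGA to $f:=\sum_{j\le n}(g_j^++g_j^-)$. Note that $|f|_1\le2n$ and $\Sigma_0=4K_n\le4\kappa$.

We keep track of the coefficients of the residual, starting from this representation of $f$. Let $X_j$ be the sum of the current coefficients of $g_j^+$ and $g_j^-$. Put $J_0:=0$ and $J_j:=K_j(X_j-X_{j+1})$. Then
\[
R_j:=\ip{f_m}{g_j^++g_j^-}=J_j-J_{j-1}.
\]
For $\lambda\ge0$ consider the finite sum
\[
\Phi_m(\lambda):=\sum_{j\ge1}\frac{\min(J_j,\lambda j)}{K_j}.
\]

A step that subtracts $tg_j^\pm$ replaces $J_j$ by $J_j-K_jt$ and $J_{j-1}$ by $J_{j-1}+K_{j-1}t$. So it lowers $\Phi(\lambda)$ by at most $|t|$. Call the step {\it regular} if $R_j/t\ge1/2$ before it. In that case $R_j/t\ge1/2-2\kappa\ge1/4$ after it.

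{\it A regular step with $|t|\ge4\lambda$ does not lower $\Phi(\lambda)$.} Indeed, $t(R_j-\lambda)\ge0$ both before and after the step. For $j\ge2$ this means that the numbers $J_j-\lambda j$ and $J_{j-1}-\lambda(j-1)$ move towards each other without crossing. Their sum with the weights $1/K_j$, $1/K_{j-1}$ is preserved, and the function $\min(x,0)$ is concave. For $j=1$, the number $J_1=R_1$ either increases or stays at least $\lambda$.

In an irregular step, the inner product $r$ of the residual with the partner of the selected atom satisfies $r/t<-1/2$. It becomes $r+\rho t$, where $\rho=1-K_{j-1}-K_j\ge1/2$. Hence $|r+\rho t|\le|r|+\rho|t|-|t|$, and (\ref{mass}) improves to $\Sigma_{m+1}\le\Sigma_m-|t|$. Therefore the sum of $|t|$ over all irregular steps is at most $4\kappa$. In particular, since $\Phi_0(0)=0$,
\begin{equation}\label{neg}
\Phi_m(0)\ge-4\kappa,\qquad m\ge0 .
\end{equation}

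Let $\lambda_l:=2^{-l}K_n/n$, let $m_l$ be the first $m$ with $d_m<4\lambda_l$, and let $q_l:=\Phi_{m_l}(\lambda_l)$. Since $\Phi_0(\lambda_0)=1$, we have
\[
q_0\ge1-4\kappa\ge1/2,\qquad q_{l+1}\ge\Phi_{m_l}(\lambda_l/2)-4\kappa .
\]
We estimate the loss $q_l-\Phi_{m_l}(\lambda_l/2)$. Let $k$ be the largest index with $J_k>\lambda_lk/2$ at the time $m_l$; if there is none, the loss is zero. The loss is at most
\[
\sum_{j\le k}\frac{\lambda_lj}{2K_j}\le\frac{\lambda_lk^{2+\theta}}{\kappa}.
\]
For $k<64$ this is at most $\omega2^{-l-1}$, by the choice of $n$. Let $k\ge64$. Since $|J_j-J_{j-1}|\le2d_{m_l}<8\lambda_l$, we have $J_j\ge\lambda_lk/4$ for $65k/64\le j\le66k/64$. There are at least $k/128$ such indices. Taking (\ref{neg}) into account, we get
\[
q_l+4\kappa\ge\frac{k}{128}\cdot\frac{\lambda_lk}{4}\cdot\frac{(65k/64)^\theta}{\kappa}
=\frac1\omega\cdot\frac{\lambda_lk^{2+\theta}}{\kappa}.
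\]
In all cases the loss is at most $\omega(q_l+4\kappa)+\omega2^{-l-1}$. By the choice of $\kappa$,
\[
q_{l+1}\ge(1-\omega)q_l-\omega2^{-l},\qquad 0\le l<L .
\]
As $1-3\omega\ge1/2$, induction gives $q_l\ge\frac12(1-3\omega)^l$ for $l\le L$.

Put $q:=\frac12(1-3\omega)^L$. At the time $m_L$ we have, for every $j\ge1$,
\[
q\le q_L\le\sum_{i<j}\frac{\lambda_Li}{K_i}+\sum_{i\ge j}\frac{J_i}{K_i}\le2^{-L}j^{2+\theta}+X_j .
\]
Thus $X_j\ge q/2$ for all $j\le(2^{L-1}q)^{1/(2+\theta)}$. For large $L$ it follows that
\begin{equation}\label{grow}
2n+\sum_{k<m_L}d_k\ge\sum_j|X_j|\ge c\Lambda^L .
\end{equation}
On the other hand, $m_L\le\|f\|^2(4\lambda_L)^{-2}\le C\,16^L$.

Choose $\beta>0$ with $16^\beta<\Lambda$. If $\alpha(1)>1/2-\beta$, then $\|f_m\|\le Cm^{-1/2+\beta}$ with $C$ independent of $L$, and by the Cauchy--Schwarz inequality
\[
\sum_{m\le k<2m}d_k\le m^{1/2}\|f_m\|\le Cm^\beta .
\]
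Summation over dyadic $m$ gives $\sum_{k<m_L}d_k\le C\,16^{\beta L}$, which contradicts (\ref{grow}) as $L\to\infty$. Hence $\alpha(1)\le1/2-\beta$. $\square$

\end{document}
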